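\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\p}{{\sf P}}
\newcommand{\e}{{\sf E}}
\newcommand{\ind}{{\mathbb I}}
\newcommand{\var}{{\sf var}}
\newcommand{\cov}{{\sf cov}}
\newcommand{\R}{\mathbb R}
\newcommand{\ov}{\overline}
\newtheorem{Thm}{Theorem}
\newtheorem{remk}{Remark}
\newtheorem{cor}{Corollary}
\newtheorem{Lem}{Lemma}

\begin{document}

\begin{center}
{\LARGE\bf The law of the iterated logarithm\\[2mm] for estimates of the Shannon entropy}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent
{\bf Abstract} We find the exact almost sure size of the fluctuations of the Kozachenko--Leonenko entropy estimates. They obey the law of the iterated logarithm, with an explicit constant, whenever $\log f(\xi)$ and $\log(1+\|\xi\|)$ are square integrable, where $f$ is the density of an observation $\xi$. No continuity or boundedness of $f$ is needed. The first condition is necessary, and the second cannot be replaced by any weaker moment condition. A strong law of the Marcinkiewicz--Zygmund type, with a necessary and sufficient tail condition, is proved as well. These results strengthen the conclusions and weaken the hypotheses of both main theorems of Bulinski and Dimitrov.

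\smallskip\noindent
{\bf Key words} differential entropy; nearest neighbor estimates; law of the iterated logarithm; reverse martingales; maximal inequalities

\smallskip\noindent
{\bf MR (2020) Subject Classification} 60F15, 62G20, 60D05}

\section{Introduction}

The Shannon entropy of a random vector $\xi$ with a density $f$ in $\R^d$ is
$$H=H(f):=-\int_{\R^d}f(x)\log f(x)\,dx=-\e\log f(\xi).$$
Its estimation from independent copies $X_1,\dots,X_N$ of $\xi$ underlies tests of fit, the measurement of dependence and feature selection. If $f$ could be evaluated, one would average the values $-\log f(X_i)$, and the error along a growing sample would be described by the Hartman--Wintner law of the iterated logarithm (LIL) and its converse due to V.~Strassen \cite{Str}. L.F.~Kozachenko and N.N.~Leonenko \cite{KL} proposed an estimate $H_N$ which uses only nearest neighbor distances; the version with the $k$-th neighbor appears in \cite{Singh}. Its summands are dependent and unbounded, and they change when new observations arrive.

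A.~Bulinski and D.~Dimitrov \cite{BD} proved that $\e H_N\to H$ and $\e(H_N-H)^2\to0$ under integrability conditions on local maximal and minimal functions of $f$; see \cite{BD2} for general $k$. For finite $H$, L.~Devroye and L.~Gy\"orfi \cite{DG} showed that $L^1$-consistency is equivalent to $\e\log(1+\|\xi\|)<\infty$. They also obtained almost sure convergence, without a rate, for bounded $\xi$. The asymptotic variance and the central limit theorem were established by M.~Penrose and J.~Yukich \cite{PY} for a.e.\ continuous densities bounded away from zero and infinity on a regular compact support, and by S.~Delattre and N.~Fournier \cite{DF} for bounded continuous densities subject to several integral conditions. Weighted estimates for smooth densities are studied in \cite{BSY}. Laws of the iterated logarithm for other geometric functionals of point processes can be found in \cite{BESY,Krebs,ST}. We have not found one for $H_N$ in the literature.

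Our main goal is to prove the LIL for $H_N$ under optimal moment conditions, which are weaker than the conditions for $L^2$-consistency in \cite{BD}. We start from the decomposition of $H_N$ used in \cite{Biau,DG} and, as in \cite{BD,DG}, control local averages of $f$ by maximal functions. The key step is a maximal inequality over the sample size: a $k$-th neighbor average is a reverse martingale up to a drift expressed through the $(k+1)$-th neighbors. This adapts a device familiar for $U$-statistics. The converse rests on a change of measure and on a bound for the effect of inserting one point which does not involve the tails of $f$.

Section 2 contains the statements. The three theorems are proved in Sections 3--5, and three auxiliary lemmas in the Appendix.

\section{Main results}

Let $X_1,X_2,\dots$ be independent copies of $\xi$ and let $\nu$ be their law. Denote by $B(x,r)$ the closed Euclidean ball and by $V_d$ the volume of $B(0,1)$. Let $\rho^{(m)}_{i,N}$ be the distance from $X_i$ to its $m$-th nearest neighbor among the other points of $X_1,\dots,X_N$. Fix $k\ge1$ and set
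$$H_N:=\frac{S_N}{N}+\log(N-1)-\psi(k),\qquad S_N:=\sum_{i=1}^N\log\big(V_d(\rho^{(k)}_{i,N})^d\big),$$
where $\psi$ is the digamma function. For $k=1$ this is the estimate of \cite{KL,BD}. We always take $N\ge k+3$. Put $\ell(x):=\log(1+\|x\|)$ and consider the conditions
$$({\rm A}_p)\quad \e|\log f(\xi)|^p<\infty,\qquad\qquad({\rm B}_p)\quad\e\,\ell(\xi)^p<\infty.$$

\begin{Thm}\label{th1}
Let $1\le p<2$ and assume $({\rm A}_p)$. If $({\rm B}_p)$ holds, then $\e H_N\to H$ and
$$N^{1-1/p}(H_N-\e H_N)\to0\quad a.s.$$
If $({\rm B}_p)$ fails, then $\limsup_N N^{1-1/p}|H_N-a_N|=\infty$ a.s.\ for every nonrandom sequence $(a_N)$.
\end{Thm}

To describe the constant in the LIL, let $\Pi$ be a Poisson process of unit intensity in $\R^d$ and let $O_s(z)$ be the ball of volume $s$ centered at $z$. For $s,t>0$ put
\begin{gather*}
F(s):=e^{-s}\sum_{a=0}^{k-1}\frac{s^a}{a!},\qquad F_1(s):=(sF(s))',\\
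P(s,t,z):=\p\big(\Pi(O_s(0))+\ind\{z\in O_s(0)\}<k,\ \ \Pi(O_t(z))+\ind\{0\in O_t(z)\}<k\big),\\
\Gamma(s,t):=F(s\vee t)-F_1(s)F_1(t)+\int_{\R^d}\big(P(s,t,z)-F(s)F(t)\big)\,dz,\\
\chi_{d,k}:=\int_0^\infty\!\!\int_0^\infty\Gamma(s,t)\frac{ds\,dt}{st},\qquad
\sigma^2(f):=\var\log f(\xi)+\chi_{d,k}.
\end{gather*}
We will see that the double integral converges absolutely and is nonnegative. For $k=1$ it reduces to the constant $\chi_d\ge\pi^2/6+2\log2-1$ of \cite{DF}. The next theorem is our principal result.

\begin{Thm}\label{th2}
Assume $({\rm A}_2)$ and $({\rm B}_2)$. Then, for either choice of sign,
\begin{equation}\label{lil}
\limsup_{N\to\infty}\ \pm\sqrt{\frac{N}{2\log\log N}}\,(H_N-\e H_N)=\sigma(f)\quad a.s.
\end{equation}
No other centering gives a smaller constant: for every nonrandom sequence $(a_N)$,
\begin{equation}\label{La}
L(a):=\limsup_{N\to\infty}\sqrt{\frac{N}{2\log\log N}}\,|H_N-a_N|
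\end{equation}
is a.s.\ at least $\sigma(f)$. Moreover, $\e(H_N-H)^2=(\e H_N-H)^2+(\sigma^2(f)+o(1))/N\to0$.
\end{Thm}

Neither hypothesis can be relaxed, and in general $\e H_N$ cannot be replaced by $H$ in \eqref{lil}.

\begin{Thm}\label{th3}
$1)$ If $f$ is any density for which $({\rm A}_2)$ fails, then $L(a)=\infty$ a.s.\ for every nonrandom $(a_N)$.

$2)$ Let $G\ge0$ be nondecreasing with $G(t)=o(t^2)$, $t\to\infty$. There is a uniform distribution on a Borel set of volume one such that $\e G(\ell(\xi))<\infty$ and $L(a)=\infty$ a.s.\ for every nonrandom $(a_N)$.

$3)$ For any $\varepsilon_N\to0$ there is a uniform distribution on a bounded Borel set of volume one such that $\e H_N-H>\varepsilon_N$ for infinitely many $N$.
\end{Thm}

Thus, under $({\rm B}_2)$, the estimates satisfy a bounded LIL if and only if $({\rm A}_2)$ holds. Part 2 says that $({\rm B}_2)$ is optimal among moment conditions; we do not claim that it is necessary for each individual density.

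\begin{remk}\normalfont
Put $I_f(x,r):=\nu(B(x,r))/(V_dr^d)$, and let $M_f(x,R)$ and $m_f(x,R)$ be its supremum and infimum over $0<r\le R$. Theorem $j$ of \cite{BD}, $j=1,2$, assumes that for some $\varepsilon,R>0$ the quantities
$$\e M_f^{\varepsilon}(\xi,R),\qquad\e m_f^{-\varepsilon}(\xi,R),\qquad
\int\Big(\int G_0\big(|\log\|x-y\||^j\big)\,\nu(dy)\Big)^{1+\varepsilon}\nu(dx)$$
are finite, where $G_0(t)=t\log^+t$. Since $m_f\le f\le M_f$ a.e., this gives $({\rm A}_p)$ for all $p$. For large $\|x\|$ the inner integral exceeds $\ell(x)^j$, so $({\rm B}_{j(1+\varepsilon)})$ holds too. Hence Theorems \ref{th1} (with some $p>1$) and \ref{th2} apply under the respective hypotheses of \cite{BD} and contain its conclusions. They also cover the density $\frac32x^{-1}(\log x)^{-4}$ on $(0,1/e)\cup(e,\infty)$. For it, $\e f^{\varepsilon}(\xi)$, $\e f^{-\varepsilon}(\xi)$ and $\e\xi^{\varepsilon}$ are infinite for every $\varepsilon>0$.
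\end{remk}

\begin{cor}\label{cor}
For a nondegenerate Gaussian vector in $\R^d$ with $d\le3$,
$$\limsup_{N\to\infty}\ \pm\sqrt{\frac{N}{2\log\log N}}\,(H_N-H)=\sqrt{\frac d2+\chi_{d,k}}\quad a.s.$$
\end{cor}

This Corollary is proved at the end of Section 4.

\section{Proof of Theorem 1}

We write $\ov Z:=Z-\e Z$, $\|Z\|_q:=(\e|Z|^q)^{1/q}$ and $b_N:=\sqrt{2N\log\log N}$. For a function $\Phi$ on $\R^d$, $\|\Phi\|_q$ means $\|\Phi(\xi)\|_q$. Constants $C,c>0$ never depend on $N$ or $q$. Ties between distances have probability zero and are ignored. Since $NH_N-S_N$ is nonrandom, we work with $S_N$. Steps 1--3 serve both Theorem 1 and Theorem 2.

\medskip
{\it Step 1. Decomposition.} Put $u(x,y):=\nu(B(x,\|x-y\|))$. For $0<v<1$ the set $B[x,v]:=\{y:u(x,y)\le v\}$ is a closed ball centered at $x$ of $\nu$-measure $v$. Hence
$$U^{(m)}_i:=\nu\big(B(X_i,\rho^{(m)}_{i,N})\big)$$
is independent of $X_i$ and is distributed as the $m$-th smallest of $N-1$ independent uniform variables. The superscript is omitted when $m=k$. A sum $\eta$ of independent indicators satisfies
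\begin{equation}\label{bin}
\p(\eta\le m)\le2^m\e2^{-\eta}\le2^me^{-\e\eta/2}.
\end{equation}
Together with the union bound, this gives
\begin{equation}\label{tail}
\p(NU_i^{(m)}\le s)\le s,\qquad\p(NU_i^{(m)}\ge s)\le2^me^{-s/4}.
\end{equation}
We need the cone argument of C.~Stone \cite{Stone} in the following form.

\begin{Lem}\label{cone}
There is $\kappa=\kappa(d)$ such that the following holds for all $z\in\R^d$.

$1)$ A finite set $Y$ has at most $m\kappa$ points $y\ne z$ for which fewer than $m$ points of $Y\setminus\{y\}$ are strictly closer to $y$ than $z$ is.

$2)$ $\nu\{y:z\in B[y,v]\}\le\kappa v$ for $0<v<1$.
\end{Lem}

For a Borel function $\varphi$ define
$$T_N^{(m)}(\varphi):=\sum_{i=1}^N\varphi(X_i,\rho^{(m)}_{i,N}).$$
Almost every $x$ with respect to $\nu$ is a Lebesgue point of $f$ with $f(x)>0$. For such $x$, a bounded continuous function $g$ and $0<\delta\le1/2$, put
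\begin{gather*}
w_g(x,r):=g(x)+\log\nu(B(x,r)),\qquad\Lambda(x,r):=\log\frac{f(x)}{I_f(x,r)},\\
\Lambda_\delta(x):=\sup\{|\Lambda(x,r)|:r>0,\ \nu(B(x,r))<\delta\}.
\end{gather*}
The supremum can be taken over rational $r$, so it is measurable. Let $W_N^{(m)}:=T_N^{(m)}(w_g)$. As $\log(V_dr^d)=\log\nu(B(x,r))-\log f(x)+\Lambda(x,r)$, we have
\begin{equation}\label{dec}
S_N=W_N+T_N(\varphi_{g,\delta})+R_N,\qquad R_N:=\sum_{i=1}^N\Lambda(X_i,\rho_{i,N})\ind\{U_i\ge\delta\},
\end{equation}
where $\varphi_{g,\delta}(x,r):=-\log f(x)-g(x)+\Lambda(x,r)\ind\{\nu(B(x,r))<\delta\}$. Thus
\begin{equation}\label{env}
|\varphi_{g,\delta}(x,r)|\le|g(x)+\log f(x)|+\Lambda_\delta(x).
\end{equation}

\begin{Lem}\label{local}
For every density, $\Lambda_\delta\downarrow0$ $\nu$-a.e.\ as $\delta\downarrow0$. If $({\rm A}_p)$ and $({\rm B}_p)$ hold for some $p\ge1$, then $\|\Lambda_\delta\|_p$ is finite and tends to zero as $\delta\downarrow0$. In this case, for each fixed $\delta$, $\|R_N\|_p\to0$ and a.s.\ $R_N=0$ for all large $N$.
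\end{Lem}

{\it Step 2. Moment and maximal inequalities.} Let $m\in\{k,k+1\}$ and $T=T_N^{(m)}(\varphi)$. Denote by $D_j$ the difference between $T$ and the same statistic computed without $X_j$. Write $\varphi_i:=\varphi(X_i,\rho^{(m)}_{i,N})$ and $\varphi'_i:=\varphi(X_i,\rho^{(m+1)}_{i,N})$.

\begin{Lem}\label{mom}
The following bounds hold with $C=C(d,k)$.

$1)$ $\var\,T\le N\e D_1^2\le CN\e(\varphi_1^2+\varphi_1'^2)$.

$2)$ $\|\ov T\|_q\le C\sqrt{qN}\,\big\|\max_i(|\varphi_i|+|\varphi_i'|)\big\|_q$ for $q\ge2$.

$3)$ If $|\varphi(x,r)|\le\Phi(x)$, then $\|\ov T\|_q\le C\big(\sqrt{qN}\|\Phi\|_2+q\|\Phi\|_\infty\big)$ for even $q\in[2,N]$.
\end{Lem}

Apply parts 1 and 2 to $w_g+\log N$; the added constant does not affect centered statistics. By \eqref{tail}, $\p(|\log(NU_i^{(m)})|>t)\le Ce^{-t}$ for $m\le k+2$. Therefore, for $m=k,k+1$ and $q\ge2$,
\begin{equation}\label{W}
\var\,W_N^{(m)}\le CN,\qquad\|\ov W_N-\ov W_{N-1}\|_2\le C,\qquad
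\|\ov W^{(m)}_N\|_q\le C\sqrt{qN}(q+\log N).
\end{equation}

\begin{Lem}\label{max}
Fix $\varphi$. Let $n'=n+h$ with $1\le h\le n$, let $q\ge2$, and let $\beta_q$ be the maximum of $\|\ov T^{(m)}_N\|_q$ over $n\le N\le n'$ and $m=k,k+1$. Then
\begin{gather}
\Big\|\max_{n\le N\le n'}|\ov T_N|\Big\|_q\le\frac{n'}n\Big(\frac q{q-1}\|\ov T_n\|_q+6k\frac hn\beta_q\Big),\label{m1}\\
\|\ov T_{n'}-\ov T_n\|_2\le\sqrt h\max_{n<N\le n'}\|\ov T_N-\ov T_{N-1}\|_2+(2k+1)\frac hn\beta_2.\label{m2}
\end{gather}
\end{Lem}

{\it Proof.} Let $\mathcal G_N$ be generated by the symmetric functions of $X_1,\dots,X_N$ and by $X_{N+1},X_{N+2},\dots$ These $\sigma$-algebras decrease. Given $\mathcal G_N$, the first $N-1$ observations arise from the first $N$ by deleting one at random. For a given point, $k$ of the possible deletions replace its $k$-th neighbor by the $(k+1)$-th, and $N-1-k$ leave it unchanged. So
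$$\e(T_{N-1}|\mathcal G_N)=\frac{(N-1-k)T_N+kT_N^{(k+1)}}N.$$
For $A_N:=\ov T_N/N$ this reads
$$\e(A_{N-1}|\mathcal G_N)=A_N+\Delta_N,\qquad\Delta_N:=\frac{k(\ov T_N^{(k+1)}-\ov T_N)}{N(N-1)}.$$
Hence $M_N:=A_N-\sum_{l=N+1}^{n'}\Delta_l$, $n\le N\le n'$, is a reverse martingale. Moreover, $\sum_{l=n+1}^{n'}\|\Delta_l\|_q\le2kh\beta_q/n^2$. Doob's inequality $\|\max_N|M_N|\|_q\le\frac q{q-1}\|M_n\|_q$ now gives \eqref{m1}.

The increments $M_{N-1}-M_N=A_{N-1}-\e(A_{N-1}|\mathcal G_N)$ are orthogonal. Their $L^2$ norms are at most $\|\ov T_{N-1}-\ov T_N\|_2/n$, because $T_N$ is $\mathcal G_N$-measurable. Since $\ov T_{n'}-\ov T_n=n(A_{n'}-A_n)+hA_{n'}$, we obtain \eqref{m2}. $\square$

\medskip
{\it Step 3. Statistics with an envelope.} The truncation in the first part of the next lemma is the one used for independent summands in \cite{deA}.

\begin{Lem}\label{slln}
Let $|\varphi(x,r)|\le\Phi(x)$.

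$1)$ If $\|\Phi\|_2<\infty$, then $\limsup_N|\ov T_N(\varphi)|/b_N\le C(d,k)\|\Phi\|_2$ a.s.

$2)$ If $\|\Phi\|_p<\infty$ with $1\le p<2$, then $\ov T_N(\varphi)=o(N^{1/p})$ a.s.
\end{Lem}

{\it Proof.} For a level $\tau_j$ put
$$Z_j:=\max_{2^j\le N\le2^{j+1}}\big|\ov T_N(\varphi\ind\{\Phi\le\tau_j\})\big|,\qquad
Y_j:=\sum_{i\le2^{j+1}}\Phi(X_i)\ind\{\Phi(X_i)>\tau_j\}.$$
Then $|\ov T_N(\varphi)|\le Z_j+Y_j+\e Y_j$ for $2^j\le N\le2^{j+1}$.

1) By homogeneity assume $\|\Phi\|_2=1$. For $j\ge2$ take $\tau_j=\sqrt{2^j/\log j}$ and $q=2\lceil\log j\rceil$. Part 3 of Lemma \ref{mom} and \eqref{m1} give $\|Z_j\|_q\le Cb_{2^j}$ for large $j$. Thus $\p(Z_j>eCb_{2^j})\le j^{-2}$. As $\tau_j$ grows geometrically,
$$\sum_j\frac{\e Y_j}{b_{2^j}}\le C\,\e\Big(\Phi(\xi)\sum_{j:\,\tau_j<\Phi(\xi)}\tau_j\Big)\le C.$$
So $Y_j+\e Y_j=o(b_{2^j})$ a.s., and the Borel--Cantelli lemma gives the claim.

2) Take $\tau_j=2^{j/p}$. Part 1 of Lemma \ref{mom} and \eqref{m1} give
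$$\sum_j\tau_j^{-2}\e Z_j^2\le C\,\e\Big(\Phi^2(\xi)\sum_{j:\,\tau_j\ge\Phi(\xi)}\tau_j^{p-2}\Big)\le C\|\Phi\|_p^p,$$
whence $Z_j=o(\tau_j)$ a.s. Since $\sum_j2^j\p(\Phi(\xi)>\tau_j)<\infty$, a.s.\ $Y_j=0$ for large $j$. Finally, $\e Y_j/\tau_j\le2\e\Phi^p(\xi)\ind\{\Phi(\xi)>\tau_j\}\to0$. $\square$

\medskip
{\it Step 4. Sufficiency of $({\rm B}_p)$.} Use \eqref{dec} with $g=0$. The last bound in \eqref{W}, with a large fixed $q$, and the Borel--Cantelli lemma show that $\ov W_N=o(N^{1/p})$ a.s. By \eqref{env} and Lemmas \ref{local} and \ref{slln}, $\ov S_N=o(N^{1/p})$ a.s. Next, $\e\log U_1=\psi(k)-\psi(N)$ and $\log(N-1)-\psi(N)=O(1/N)$. So, for each fixed $\delta$,
\begin{equation}\label{bias}
\e H_N-H=\e\,\Lambda(X_1,\rho_{1,N})\ind\{U_1<\delta\}+O(1/N).
\end{equation}
The first term is bounded in absolute value by $\|\Lambda_\delta\|_1$, which can be made arbitrarily small. Thus $\e H_N\to H$.

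\medskip
{\it Step 5. Necessity of $({\rm B}_p)$.} Put $c_N=N^{1/p}$. By the Hewitt--Savage law, $\limsup_N|S_N-a_N|/c_N$ is a.s.\ constant. Suppose that it is less than $K<\infty$; we must deduce $({\rm B}_p)$.

Let $r_{k+1}$ be the diameter of $\{X_1,\dots,X_{k+1}\}$ and let $r_N:=\rho_{N,N}$ for $N\ge k+2$. A new point can only decrease the existing neighbor distances, so $S_N-S_{N-1}\le\log(V_dr_N^d)$. The right side is negative with probability tending to one. This forces $a_N-a_{N-1}\le2Kc_N$ for large $N$, and hence a.s.
\begin{equation}\label{jump}
S_N-S_{N-1}\le4Kc_N\quad\text{for all large }N.
\end{equation}

Call $N$ a record if $r_N\ge r_i$ for all $k+1\le i<N$. At a record, $\rho_{i,N-1}\le r_N$ for every $i<N$. If $\rho_{i,N}<\rho_{i,N-1}$, then $B(X_i,\rho_{i,N})$ contains $X_N$ and $k$ earlier points, so $r_N\le2\rho_{i,N}$. By Lemma \ref{cone} there are at most $k\kappa$ such $i$. Therefore, at a record,
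$$S_N-S_{N-1}\ge\log(V_dr_N^d)-dk\kappa\log2.$$
By \eqref{jump} there is a constant $K'>0$ such that a.s.\ $r_N\le e^{K'c_N}$ at all large records, and consequently for all large $N$. Since $\|X_N\|\le\max_{i\le k+1}\|X_i\|+\sum_{i=k+2}^Nr_i$, a.s.\ $\ell(X_N)\le2K'c_N$ for large $N$. The second Borel--Cantelli lemma yields $\sum_N\p(\ell(\xi)>2K'N^{1/p})<\infty$, which is $({\rm B}_p)$. $\square$

\section{Proof of Theorem 2}

In Steps 1--4 we prove the LIL for $W_N$, with $f$ arbitrary and $g$ bounded and continuous. Put $\sigma_g^2:=\var\,g(\xi)+\chi_{d,k}$.

\medskip
{\it Step 1. We show that $N^{-1}\var\,W_N\to\sigma_g^2$.} For $k=1$ and regular densities, a covariance calculation of this kind goes back to \cite{BB}. Let $K_N(s):=\sum_i\ind\{NU_i>s\}$ and $\ov g:=g-\e g(\xi)$. Then
$$\ov W_N=\sum_{i=1}^N\ov g(X_i)+\int_0^\infty\ov K_N(s)\frac{ds}s.$$
Apply part 1 of Lemma \ref{mom} to the indicators and to their complements. In view of \eqref{tail}, $\var\,K_N(s)\le CN\min\{s,e^{-s/4}\}$. By the Cauchy--Schwarz inequality and dominated convergence, it suffices to prove that, for fixed $s,t>0$,
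\begin{equation}\label{cov}
\frac1N\cov\Big(\sum_ig(X_i),K_N(s)\Big)\to0,\qquad\frac1N\cov(K_N(s),K_N(t))\to\Gamma(s,t).
\end{equation}
This also shows that the integral defining $\chi_{d,k}$ converges absolutely and is nonnegative.

As $U_1$ is independent of $X_1$, the first expression in \eqref{cov} equals
$$-(N-1)\,\p\big({\rm Bin}(N-2,s/N)=k-1\big)\ \e\int_{B[X_1,s/N]}\ov g\,d\nu .$$
The ball $B[x,s/N]$ shrinks to $x$ for $\nu$-a.e.\ $x$. So $N$ times the last expectation tends to $s\,\e\ov g(\xi)=0$.

For the second relation, let $F_N(s):=\p(NU_1>s)$, so that $F_N(s)\to F(s)$. Put
$$P_N(x,y):=\p(NU_1>s,\ NU_2>t\,|\,X_1=x,X_2=y),\qquad B:=B[x,s/N],\qquad B':=B[y,t/N].$$
When $B\cap B'=\varnothing$, $P_N(x,y)$ equals a number $P_N^0$ independent of $x,y$. In that case, the probability that the other $N-2$ observations put $a$ points in $B$ and $b$ points in $B'$ equals
$$\p\big({\rm Bin}(N-1,\tfrac sN)=a\big)\,\p\big({\rm Bin}(N-1,\tfrac tN)=b\big)\Big(1+\frac{1-(a+1-s)(b+1-t)}N+O(N^{-2})\Big),$$
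as one sees by expanding the trinomial and binomial probabilities. Summation over $a,b<k$ gives
\begin{equation}\label{far}
N\big(P_N^0-F_N(s)F_N(t)\big)\to F(s)F(t)-F_1(s)F_1(t).
\end{equation}

For general $x,y$, the law of $(\ind\{\xi\in B\},\ind\{\xi\in B'\})$ is within total variation distance $2\nu(B\cap B')$ of its law for disjoint balls. Thus
$$|P_N(x,y)-P_N^0|\le\ind\{y\in B\}+\ind\{x\in B'\}+2N\nu(B\cap B').$$
By Fubini's theorem and part 2 of Lemma \ref{cone},
\begin{equation}\label{dom}
N\int|P_N(x,y)-P_N^0|\,\nu(dy)\le s+\kappa t+2\kappa st\quad\text{for all }x.
\end{equation}

Fix a Lebesgue point $x$ with $f(x)>0$ and use the coordinate $z$ given by $y=x+(Nf(x))^{-1/d}z$. In this coordinate the density of $N\nu$ tends to $1$ in $L^1$ on bounded sets. For fixed $z$, the radii of the rescaled balls $B,B'$ therefore tend to those of $O_s(0),O_t(z)$. The Poisson limit theorem gives $P_N(x,y)\to P(s,t,z)$ for a.e.\ $z$.

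Only bounded $z$ contribute. Indeed, let $V_dr^d=2(s\vee t)$. For large $N$, every ball of radius $r$ within $\{\|z\|\le3r\}$ has rescaled mass greater than $s\vee t$. So $B$ has rescaled radius less than $r$. The same is true of $B'$ if it meets $B$, since otherwise it would contain such a ball. Thus $P_N(x,y)=P_N^0$ for $\|z\|>2r$, and
$$N\int\big(P_N(x,y)-P_N^0\big)\,\nu(dy)\to\int_{\R^d}\big(P(s,t,z)-F(s)F(t)\big)\,dz.$$
By \eqref{dom} we may integrate this relation over $\nu(dx)$. The second expression in \eqref{cov} equals
$$F_N(s\vee t)-F_N(s)F_N(t)+(N-1)\big(\e P_N(X_1,X_2)-F_N(s)F_N(t)\big),$$
so \eqref{far} completes the proof of \eqref{cov}.

\medskip
{\it Step 2. Gaussian approximation of growing moments.} We use Theorem 3.4 of S.~Chatterjee \cite{Ch} with $p=16$. It gives the following statement for i.i.d.\ vectors such that $\|X_1-X_2\|$ has a continuous law. Let $Y=N^{-1/2}\sum_{i\le N}f_i$, where $f_i$ depends only on $X_i$ and its $m$ nearest neighbors and $\max_i\e|f_i|^{16}\le\gamma$. If $s^2=\var\,Y>0$, then the $L^1$ Wasserstein distance between $\ov Y/s$ and a standard normal variable $Z$ is at most $C(d,m,\gamma)N^{-1/4}(s^{-2}+s^{-3})$.

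Take $f_i=g(X_i)+\log(NU_i^{(m)})$ with $m\in\{k,k+1\}$, and put $s_{N,m}^2:=N^{-1}\var\,W_N^{(m)}\le C$. We obtain a coupling in which
\begin{equation}\label{coup}
\eta_N:=N^{-1/2}\ov W_N^{(m)}-s_{N,m}Z\quad\text{satisfies}\quad\e|\eta_N|\le CN^{-1/12}.
\end{equation}
Here the quoted theorem is used when $s_{N,m}\ge N^{-1/12}$; otherwise $\e|\eta_N|\le2s_{N,m}$ in any coupling. For $2\le q\le2\log\log N$, \eqref{W} gives $\|\eta_N\|_{2q}\le C\log^2N$. Since $\e|\eta_N|^q\le(\e|\eta_N|\,\e|\eta_N|^{2q-1})^{1/2}$, we get $\|\eta_N\|_q\le CN^{-1/(24q)}\log^2N\to0$. Consequently,
\begin{equation}\label{gm}
\|\ov W_N^{(m)}\|_q=\sqrt N\big(s_{N,m}\|Z\|_q+o(1)\big)\quad\text{uniformly in }2\le q\le2\log\log N.
\end{equation}

{\it Step 3. The upper bound.} Let $1<\theta<2$, $n=\lfloor\theta^j\rfloor$, $n'=\lfloor\theta^{j+1}\rfloor$ and $q=2\log\log n$. By Stirling's formula, $\sqrt n\|Z\|_q\sim b_n/\sqrt e$. Step 1, \eqref{gm} and \eqref{m1} give, for large $j$,
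$$\Big\|\max_{n\le N\le n'}|\ov W_N|\Big\|_q\le\frac{c_\theta b_n}{\sqrt e},\qquad c_\theta:=\theta\sigma_g+C(\theta-1),$$
with $C$ independent of $\theta$. The maximum exceeds $\theta c_\theta b_n$ with probability at most $(\theta\sqrt e)^{-q}=(\log n)^{-1-2\log\theta}$. This is summable in $j$. Letting $\theta\downarrow1$, we obtain
\begin{equation}\label{up}
\limsup_N|\ov W_N|/b_N\le\sigma_g\quad a.s.
\end{equation}

{\it Step 4. The lower bound.} We show that, for any nonrandom signs $e_N\in\{-1,1\}$,
\begin{equation}\label{low}
\limsup_Ne_N\ov W_N/b_N=\sigma_g\quad a.s.
\end{equation}
By \eqref{up} we may assume $\sigma_g>0$. Put $n_j=(j!)^2$ and $n=n_j-n_{j-1}$. Let $W_j^*$ be the statistic $W_n$ computed from the observations $X_i$ with $n_{j-1}<i\le n_j$. These variables are independent. By exchangeability, $(W_{n_j},W_j^*)$ has the same law as $(W_{n_j},W_n)$. So \eqref{m2} and \eqref{W} give
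$$\|\ov W_{n_j}-\ov{W_j^*}\|_2\le C\sqrt{n_{j-1}}=C\sqrt{n_j}/j,$$
whence $\ov W_{n_j}-\ov{W_j^*}=o(\sqrt{n_j})$ a.s. Let $0<c<1$. Since $\log\log n_j\sim\log j$, \eqref{coup} yields
$$\p\big(e_{n_j}\ov{W_j^*}\ge c\sigma_gb_{n_j}\big)\ge\p\big(s_{n,k}Z\ge c\sigma_gb_{n_j}/\sqrt n+1\big)-Cn^{-1/12}=j^{-c^2+o(1)}.$$
These probabilities are not summable. The second Borel--Cantelli lemma and \eqref{up} give \eqref{low}.

\medskip
{\it Step 5. Return to $S_N$.} Given $\varepsilon>0$, choose a bounded continuous $g$ with $\|g+\log f\|_2<\varepsilon$ and, by Lemma \ref{local}, a $\delta$ with $\|\Lambda_\delta\|_2<\varepsilon$. Then $|\sigma_g-\sigma(f)|\le\varepsilon$. By \eqref{dec}, \eqref{env} and Lemmas \ref{local}, \ref{mom} and \ref{slln},
$$\limsup_N\frac{|\ov S_N-\ov W_N|}{b_N}\le C\varepsilon\quad a.s.,\qquad\limsup_N\frac{\|\ov S_N-\ov W_N\|_2}{\sqrt N}\le C\varepsilon,$$
where $C=C(d,k)$. Letting $\varepsilon\to0$ along a sequence, we find that $N^{-1}\var\,S_N\to\sigma^2(f)$ and $\limsup_Ne_N\ov S_N/b_N=\sigma(f)$ a.s.

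Constant signs give \eqref{lil}. Signs chosen so that $e_N(\e H_N-a_N)\ge0$ give $L(a)\ge\sigma(f)$. The last assertion follows because $\e H_N\to H$ by Theorem \ref{th1}. $\square$

\medskip
{\it Proof of Corollary \ref{cor}.} We may assume $\xi\sim N(0,\Sigma)$. Then $\var\log f(\xi)=d/2$, and it remains to bound the bias. By symmetry, $I_f(x,r)/f(x)$ is the average of $e^{-(\Sigma^{-1}y,y)/2}\cosh(\Sigma^{-1}x,y)$ over $\|y\|\le r$. Hence $|\Lambda(x,r)|\le Cr^2(1+\|x\|)^2$ and, as already observed in \cite{BD}, $I_f(x,r)\ge cf(x)$ for $r\le1$.

Let $v=\nu(B(x,r))<1/2$. Then $r\le C(1+\|x\|)(r\wedge1)$. As $d\le3$, we also have $(r\wedge1)^2\le(r\wedge1)^{2d/3}\le C(v/f(x))^{2/3}$. Now \eqref{bias} with $\delta=1/2$ gives
$$|\e H_N-H|\le C\,\e U_1^{2/3}\int(1+\|x\|)^4f(x)^{1/3}dx+O(1/N)=O(N^{-2/3}).$$
So $\e H_N$ can be replaced by $H$ in \eqref{lil}. $\square$

\section{Proof of Theorem 3}

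Steps 1--3 prove part 1. We construct a small perturbation of $f$ which moves $S_N$ by a large multiple of $b_N$, and show that a bounded LIL would prevent this. Step 4 treats parts 2 and 3.

\medskip
{\it Step 1. Insertion of a point.} Let $E_\delta$ be the set of Lebesgue points with $\delta\le f\le1/\delta$ and $\Lambda_\delta\le1$. By Lemma \ref{local}, these sets increase to a set of full $\nu$-measure as $\delta\downarrow0$.

Write $S(Y)$ for the statistic $S_N$ of a finite set $Y$. Let $Y$ have $n-1\ge k+1$ points and let $x\notin Y$. Denote by $r_1\le r_2\le\dots$ the distances from $x$ to the points of $Y$, and put $u_m:=\nu(B(x,r_m))$. The insertion of $x$ adds the term $\log(V_dr_k^d)$ and changes the $k$-th neighbor distance of at most $k\kappa$ points $y$. For such $y$, the new distance is at least $\|y-x\|\ge r_1$ and the old one is at most $\|y-x\|+r_{k+1}$. The ratio of the old distance to the new one thus lies in $[1,2r_{k+1}/r_1]$.

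If $x\in E_\delta$ and $u_{k+1}<\delta$, then $|\log(f(x)V_dr_m^d)-\log u_m|\le1$ for $m\le k+1$. In this case
\begin{equation}\label{ins}
\big|S(Y\cup\{x\})-S(Y)+\log(nf(x))\big|\le C(d,k)\big(1+|\log(nu_1)|+|\log(nu_{k+1})|\big).
\end{equation}
Suppose that $Y$ consists of independent points whose densities lie between $f/2$ and $2f$. As in \eqref{tail}, $\p(nu_m\le s)\le2s$ and $\p(nu_m\ge s)\le2^me^{-s/8}$. So the right side of \eqref{ins} has expectation at most $C_1=C_1(d,k)$, for every $x$ and $\delta$.

\medskip
{\it Step 2. The perturbation.} Let $c_\delta$ be the $\nu$-average of $\log f$ over $E_\delta$, and define $v\ge0$ by
$$v^2:=\int_{E_\delta}(\log f-c_\delta)^2d\nu=\frac1{2\nu(E_\delta)}\int_{E_\delta}\int_{E_\delta}\big(\log f(x)-\log f(y)\big)^2\nu(dx)\nu(dy).$$
As $({\rm A}_2)$ fails, $v\to\infty$ when $\delta\downarrow0$. Fix $\delta$ with $v\ge16C_1$ and put $g:=v^{-1}(c_\delta-\log f)\ind_{E_\delta}$. This function is bounded, and
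$$\int g\,d\nu=0,\qquad\int g^2d\nu=1,\qquad-\int g\log f\,d\nu=v.$$

Let $n\to\infty$ and $\varepsilon\to0$ so that $n\varepsilon\to\infty$. Take independent pairs $(X_i,X_i')$, $i\le n$, each a maximal coupling of the densities $f$ and $(1+\varepsilon g)f$. Then $\p(X_i\ne X_i')\le\varepsilon$, and on this event both points belong to $E_\delta$. Put $S_n':=S(\{X_1',\dots,X_n'\})$ and $Y_i:=\{X_1',\dots,X_{i-1}',X_{i+1},\dots,X_n\}$. The set $Y_i$ is independent of $(X_i,X_i')$, and
$$S_n'-S_n=\sum_{i:\,X_i\ne X_i'}\big(S(Y_i\cup\{X_i'\})-S(Y_i\cup\{X_i\})\big).$$
Outside an event of probability at most $Cne^{-\delta n/8}$, \eqref{ins} applies to all these insertions. Then $S_n'-S_n$ differs from $\sum_{i\le n}(\log f(X_i)-\log f(X_i'))$ by at most a nonnegative variable whose expectation does not exceed $2C_1n\varepsilon$. The last sum has mean $vn\varepsilon$ and variance $O(n\varepsilon)$. By the Chebyshev and Markov inequalities,
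\begin{equation}\label{shift}
\liminf\p\big(S_n'-S_n\ge vn\varepsilon/2\big)\ge1-8C_1/v\ge1/2.
\end{equation}

{\it Step 3. Change of measure.} If part 1 is false, the Hewitt--Savage law provides constants $a_N$ and $K$ with $\limsup_N|S_N-a_N|/b_N<K$ a.s. Choose $\delta$ in Step 2 so that also $v>8K$. For large $J$ and $J<j\le2J$ put
$$n_j=(j!)^2,\qquad t=\sqrt{\tfrac12\log J},\qquad\varepsilon_j=\frac t{\sqrt{n_j}},\qquad L_j=\prod_{i\le n_j}\big(1+\varepsilon_jg(X_i)\big).$$
Then $\e L_j=1$ and $\e L_j^2\le e^{t^2}=\sqrt J$. For $j<l$, $\e L_jL_l=(1+\varepsilon_j\varepsilon_l)^{n_j}\le e^{t^2/J}$. Hence $J^{-1}\sum_jL_j\to1$ in $L^2$ as $J\to\infty$.

The event $\mathcal E_J:=\{|S_{n_j}-a_{n_j}|\le Kb_{n_j}\text{ for all }J<j\le2J\}$ has probability tending to one. So we can choose $j=j(J)$ with $\e L_j\ind_{\mathcal E_J}\to1$. Apply Step 2 with $n=n_j$ and $\varepsilon=\varepsilon_j$. As $L_j$ is the likelihood ratio of the perturbed sample, $\p(|S_n'-a_n|\le Kb_n)\to1$. It follows that $\p(|S_n'-S_n|\le2Kb_n)\to1$. This contradicts \eqref{shift}, because $n\varepsilon\sim b_n/2$ and $v>8K$.

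\medskip
{\it Step 4. The examples.} Take finitely or countably many disjoint cubes $Q_m$ and positive numbers $p_m$ with sum one, each smaller than the volume of its cube. Let $\mathcal F$ consist of the densities $0\le f\le1$ with $\int_{Q_m}f=p_m$ for all $m$. It is compact and metrizable in the weak-$*$ topology of $L^\infty$. Convergence in $\mathcal F$ implies weak-$*$ convergence of the product densities. As $\mathcal F$ is tight, the probability of any event determined by finitely many observations is continuous in $f$.

The indicator functions form a dense $G_\delta$ subset of $\mathcal F$. To see that they are dense, divide each $Q_m$ into small cubes and replace $f$ on each of them by the indicator of a subcube with the same integral. They form a $G_\delta$ because they are exactly the points where the lower semicontinuous function $\int f^2\le1$ equals one.

For part 2, choose $t_1\ge d+2$ and $t_{m+1}\ge2t_m$ with $\sum_mG(2t_m)/t_m^2<\infty$. For $m\ge1$ put $Q_m=[e^{t_m},2e^{t_m}]^d$ and $p_m=t_m^{-2}$, and assign the remaining mass to $Q_0=[0,1]^d$. Since $\ell\le2t_m$ on $Q_m$ for $m\ge1$, we have $\e G(\ell(\xi))<\infty$ throughout $\mathcal F$. The densities which are constant on each $Q_m$ with large $m$ are dense in $\mathcal F$. They violate $({\rm A}_2)$, because $|\log f|\ge dt_m$ on those cubes.

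Let $\widetilde S_N$ be computed from an independent copy of the sequence $(X_i)$, and put $\Theta:=\sup_N|S_N-\widetilde S_N|/b_N$. For the densities just described, part 1 and Fubini's theorem give $\Theta=\infty$ a.s. So the open sets $\{f:\p_f(\Theta>K)>1/2\}$, $K\in\mathbb N$, are dense. By Baire's theorem some indicator $f$ belongs to all of them, and for it $\p_f(\Theta=\infty)\ge1/2$. If $L(a)$ were finite with positive probability, it would be finite a.s.\ for both sequences. Then $\Theta<\infty$ a.s., a contradiction.

For part 3, take the single cube $[0,2]^d$. The map $f\mapsto\e_fH_N$ is continuous, since $H_N$ is Lebesgue integrable on $[0,2]^{dN}$. The densities which are not indicators are dense in $\mathcal F$ and have $H(f)>0$. By Theorem \ref{th1} they belong to each of the open sets $\{f:\e_fH_N>\varepsilon_N\text{ for some }N\ge n\}$, $n\in\mathbb N$. By Baire's theorem some indicator belongs to all these sets, and its entropy is zero. $\square$

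\section{Appendix}

{\it Proof of Lemma \ref{cone}.} Cover $\R^d\setminus\{z\}$ by $\kappa$ cones with apex $z$, in each of which any two directions form an angle less than $\pi/3$. If $y,y'$ lie in one cone and $\|y'-z\|\le\|y-z\|$, then $\|y-y'\|<\|y-z\|$. If a cone contained $m+1$ of the points described in part 1, the one farthest from $z$ would have $m$ points strictly closer to it than $z$. This proves part 1.

Let $E$ be the part of the set in part 2 lying in one cone. For $y\in E$ we have $E\cap B(z,\|y-z\|)\subset B[y,v]$. Letting $\|y-z\|$ approach its supremum over $E$, we get $\nu(E)\le v$. $\square$

\medskip
{\it Proof of Lemma \ref{local}.} At a Lebesgue point $x$ with $f(x)>0$, every ball $B(x,r)$ has positive measure. So the radii in the definition of $\Lambda_\delta(x)$ shrink to zero with $\delta$, and $\Lambda_\delta(x)\downarrow0$.

Choose $R$ with $\nu(B(0,R))\ge1/2$. If $\nu(B(x,r))<1/2$, then $r<\|x\|+R$. Let $I^*(x)$ and $I_*(x)$ be the supremum and infimum of $I_f(x,r)$ over $0<r<\|x\|+R$. Then
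$$\Lambda_{1/2}\le|\log f|+\log^+I^*+\log^+(1/I_*).$$
Let $t>0$. By the Hardy--Littlewood inequality, the set $\{I^*>e^{2t}\}$ has volume at most $Ce^{-2t}$. Hence
$$\nu(I^*>e^{2t})\le\nu(f>e^t)+Ce^{-t}.$$
By the Besicovitch covering theorem, the set $\{x:\|x\|\le e^t,\ I_*(x)<e^{-(d+1)t}\}$ is covered by countably many balls of bounded overlap which lie in $B(0,2e^t+R)$ and on which the average of $f$ is less than $e^{-(d+1)t}$. Hence
$$\nu(I_*<e^{-(d+1)t})\le\p(\|\xi\|>e^t)+Ce^{-t}.$$
Integration against $t^{p-1}dt$ shows that $\|\Lambda_{1/2}\|_p<\infty$. Dominated convergence gives $\|\Lambda_\delta\|_p\to0$.

By \eqref{tail}, $\p(R_N\ne0)\le2^kNe^{-\delta N/4}$, which is summable. By absolute continuity, balls of $\nu$-measure at least $\delta$ have radii bounded away from zero. Therefore, on $\{U_i\ge\delta\}$,
$$|\Lambda(X_i,\rho_{i,N})|\le C\sum_{j\le N}\big(1+|\log f(X_j)|+\ell(X_j)\big).$$
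By \eqref{bin}, $\p(U_i\ge\delta\,|\,X_i,X_j)\le2^ke^{-\delta(N-2)/2}$. Thus $\|R_N\|_p\le CN^2e^{-\delta N/(2p)}\to0$. $\square$

\medskip
{\it Proof of Lemma \ref{mom}.} Write $i\to j$ if $X_j$ is one of the $m$ nearest neighbors of $X_i$. Then
\begin{equation}\label{D}
D_j=\varphi_j+\sum_{i:\,i\to j}(\varphi_i-\varphi_i').
\end{equation}
By Lemma \ref{cone} the sum has at most $m\kappa$ terms, and each $i$ occurs in $m$ of these sums. So $\sum_jD_j^2\le C\sum_i(\varphi_i^2+\varphi_i'^2)$. The Efron--Stein inequality $\var\,T\le\sum_j\e D_j^2$ gives part 1.

Let $T'_j$ be obtained from $T$ by replacing $X_j$ with an independent copy. Theorem 2 of \cite{BBLM}, which holds for any function of independent variables, implies that
\begin{equation}\label{bblm}
\|\ov T\|_q\le4\sqrt{q\|V\|_{q/2}},\quad q\ge2,\qquad V:=\sum_j\e\big((T-T_j')^2\,|\,X_1,\dots,X_N\big).
\end{equation}
Since $\|V\|_{q/2}\le4N\|D_1\|_q^2$, part 2 follows from \eqref{D}.

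For part 3, let $\e_j$ denote integration over $X_j$ and put $\Phi_i:=\Phi(X_i)$. We have
$$V\le2\sum_j(D_j^2+\e_jD_j^2),\qquad D_j^2\le C\Big(\Phi_j^2+\sum_{i:\,i\to j}\Phi_i^2\Big),\qquad\e_j\ind\{i\to j\}\le U_i^{(m+1)}.$$
The last bound holds because, without $X_j$, the $m$-th neighbor distance of $X_i$ is at most $\rho_{i,N}^{(m+1)}$. Consequently,
\begin{equation}\label{V}
V\le C\Big(N\|\Phi\|_2^2+\sum_i\Phi_i^2Y_i\Big),\qquad Y_i:=1+NU_i^{(m+1)}.
\end{equation}

Fix a set $I$ of $s\le N/2$ indices and condition on $X_I:=(X_i)_{i\in I}$. Let $0<t_i<N$. If $NU_i^{(m+1)}>t_i$ for all $i\in I$, then each ball $B[X_i,t_i/N]$ contains at most $m$ other observations, and in particular at most $m$ other centers. By Lemma \ref{cone}, these balls then overlap at most $(m+1)\kappa$ times off the centers. So their union has $\nu$-measure at least $\sum_it_i/((m+1)\kappa N)$. Yet it contains at most $ms$ of the remaining $N-s$ observations. By \eqref{bin},
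$$\p\big(NU_i^{(m+1)}>t_i,\ i\in I\,\big|\,X_I\big)\le\prod_{i\in I}2^m\exp\Big(-\frac{t_i}{4(m+1)\kappa}\Big).$$
The bound is trivial if some $t_i\ge N$. Hence $\p(Y_i>t_i,\ i\in I\,|\,X_I)\le\prod_{i\in I}Ce^{-ct_i}$ for all $t_i>0$. Integration yields $\e(\prod_{i\in I}Y_i^{a_i}\,|\,X_I)\le\prod_{i\in I}C^{a_i}a_i!$ for integers $a_i\ge1$.

Put $r=q/2\le N/2$. We expand the $r$-th power and group the terms by the number $s$ of distinct indices:
\begin{align*}
\e\Big(\sum_i\Phi_i^2Y_i\Big)^r&\le C^rr!\sum_{s=1}^r\binom Ns\binom{r-1}{s-1}\|\Phi\|_2^{2s}\|\Phi\|_\infty^{2(r-s)}\\
&\le C^r\big(N\|\Phi\|_2^2+r\|\Phi\|_\infty^2\big)^r,
\end{align*}
where we used $r!\binom Ns\le N^sr^{r-s}$. Together with \eqref{bblm} and \eqref{V}, this proves part 3. $\square$

\end{document}
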